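\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\sect}[1]{\vspace{0.4cm}\begin{center}{\bf #1}\end{center}}
\newcommand{\stat}[1]{\medskip\noindent{\bf #1}\ \ }
\newcommand{\pf}{\smallskip\noindent{\bf Proof}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\ind}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\Large\bf Minimax regret in empirical Bayes estimation of the
Borel--Tanner reproduction parameter}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT}\ We determine the order of the minimax regret for
the Borel--Tanner reproduction parameter under LINEX and squared-error loss.
The result covers all priors on $[0,1]$, all sample sizes $n$ and all numbers
of ancestors $r$. For fixed $r$ the order is $(\ln n)/n$, while the estimators
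of Yanev and of Liang have worst-case regret of order at least $n^{-1/3}$.

\sect{1. INTRODUCTION}

A random variable $X$ has the Borel--Tanner distribution if $K=X-r$ has
probability mass function
\begin{equation}\label{bt}
p_\theta(k)=\frac{r(r+k)^{k-1}}{k!}\,\theta^k e^{-\theta(r+k)},
\qquad k=0,1,\ldots,
\end{equation}
where $r$ is a positive integer and $0\le\theta\le1$. We work with $K$
throughout.

This is the law of the total progeny of $r$ ancestors in a Galton--Watson
process with Poisson$(\theta)$ offspring. In models of epidemics, $X$ is the
size of an outbreak and $\theta$ is its reproduction number, see Farrington
et al.\ \cite{fkg}. In the empirical Bayes setting of Robbins \cite{rob}, the
pairs $(K_i,\theta_i)$, $1\le i\le n+1$, are independent, $\theta_i$ is drawn
from an unknown prior $G$, and $K_i$ given $\theta_i$ follows (\ref{bt}). One
estimates $\theta_{n+1}$ from the past data $K_1,\ldots,K_n$ and the present
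value $K_{n+1}=k$. The regret $S(G,\hat\theta)$ of an estimator is its Bayes
risk minus the minimum Bayes risk for $G$.

Yanev \cite{y06} constructed a nonparametric empirical Bayes (NPEB) estimator
under LINEX loss and proved that its regret tends to zero for each $G$. There
the LINEX parameter $\gamma$ is an integer, and the sampling scheme pairs each
past outbreak with a second one that has the same $\theta_i$ and $\gamma$
ancestors. For squared-error loss, Liang \cite{liang} obtained an
asymptotically optimal estimator from unpaired data and studied its rate of
convergence. Yanev and Colson \cite{yc} gave a monotone version of it. Sharp
orders of the regret are known in the Poisson model (Polyanskiy and Wu
\cite{pw}; see Kang et al.\ \cite{kpt} for functions of the mean) and in the
normal model with bounded priors (Chen and Wu \cite{cw}). We know of no such
result for (\ref{bt}). The critical point $\theta=1$ is an additional obstacle
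here: the tail of $K$ is then of order $k^{-1/2}$, and $\theta$ has a
square-root singularity as a function of the natural parameter.

We prove that, for all $n\ge1$ and $r\ge1$,
\begin{equation}\label{main}
\inf_{\hat\theta}\sup_G S(G,\hat\theta)\asymp
\rho_{n,r}:=\frac{L^{3/2}}{(n+\sqrt r)\sqrt{r+L}},
\qquad L=\left\lceil\ln\left(e+\frac n{\sqrt r}\right)\right\rceil .
\end{equation}
The supremum is over all priors on $[0,1]$. The LINEX parameter is any real
number, squared-error loss being the case $\gamma=0$, and the constants depend
only on a bound for $|\gamma|$. Thus the minimax regret is of order $L/n$ for
$r\le L$, of order $L^{3/2}/(n\sqrt r)$ for $L\le r\le n^2$, and of order
$1/r$ for $r\ge n^2$. The upper bound needs no paired data, and the lower bound
holds even when such data are available.

Section 2 constructs the estimator. Section 3 bounds its regret, and Section 4
proves the matching lower bound. In Section 5 we compare it with the estimators
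of \cite{y06} and \cite{liang}.

\sect{2. AN EMPIRICAL BAYES ESTIMATOR UNDER LINEX LOSS}

Fix $\Gamma\ge1$ and let $|\gamma|\le\Gamma$. Unless stated otherwise, $c$ and
$C$ are positive constants that depend on $\Gamma$ only and may change from
line to line. The loss is $\ell_\gamma(\hat\theta-\theta)$, where
\[
\ell_\gamma(u)=\gamma^{-2}(e^{\gamma u}-\gamma u-1),\qquad \ell_0(u)=u^2/2 .
\]
For $\gamma\ne0$ this is the loss of \cite{y06} divided by $\gamma^2$. Put
$\varphi(\theta)=(1-e^{-\gamma\theta})/\gamma$, with $\varphi(\theta)=\theta$
if $\gamma=0$. Then $c\le\varphi'\le C$ on $[0,1]$, and the Bayes estimator is
\[
\theta_G(k)=\varphi^{-1}(\Phi(k)),\qquad \Phi(k)=E[\varphi(\theta)\mid K=k].
\]
Write $m(k)=\int p_\theta(k)\,dG(\theta)$ for the marginal. We use the notation
\begin{gather*}
z=z(\theta)=\theta e^{1-\theta},\qquad \eta(\theta)=\ln z(\theta),\qquad
b(k)=p_1(k),\\
t_k=\frac k{r+k},\qquad \sigma(k)=\frac{\sqrt k\,(r+k)}r,\qquad
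\Delta_k(\theta)=\ln\frac{p_{t_k}(k)}{p_\theta(k)},\qquad
q_\theta(k)=\sqrt{p_\theta(k)p_{t_k}(k)} .
\end{gather*}
Here $t_k$ is the maximum likelihood estimator, $z$ increases from $0$ to $1$,
and
\begin{equation}\label{expfam}
p_\theta(k)=b(k)\,z^k e^{r(1-\theta)} .
\end{equation}

\stat{Lemma 1}{\it Write $\Delta=\Delta_k(\theta)$.

(a) $P_\theta(\Delta_K(\theta)\ge u)\le2e^{-u}$ for $u\ge0$, and
$\sum_kq_\theta(k)\le3$.

(b) $|\theta-t_k|\le(2\sqrt{k\Delta}+\Delta)/(r+k)\le(\sqrt\Delta+\Delta)/\sqrt r$.

(c) $|\eta(\theta)-\eta(t_k)|\le2\Delta/k+2\sqrt\Delta/\sigma(k)$ for $k\ge1$,
$\theta>0$.

(d) If $k\le k'$, then $m(k')\le m(k)b(k')/b(k)$ and
$b(k)/b(k')\le C\{(k'+1)/(k+1)\}^{3/2}$.}

\pf (a) Let $k'$ be the least $k$ with $t_k\ge\theta$ and
$\Delta_k(\theta)\ge u$, if there is one. The likelihood ratio is monotone, so
$p_\theta(k)\le e^{-u}p_{t_{k'}}(k)$ for $k\ge k'$. Hence these $k$ have total
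probability at most $e^{-u}$. The $k$ with $t_k<\theta$ are treated in the same
way, using the largest one. It follows that
$\sum_kq_\theta(k)=E_\theta e^{\Delta_K(\theta)/2}\le3$.

(b), (c) With $y=\theta(r+k)$ we have
\begin{equation}\label{dev}
\Delta=y-k-k\ln(y/k)\ge(\sqrt y-\sqrt k)^2 .
\end{equation}
So $|y-k|\le2\sqrt{k\Delta}+\Delta$, which gives (b). For (c), use
$\eta(\theta)-\eta(t_k)=-\Delta/k+r(y-k)/\{k(r+k)\}$.

(d) The first inequality follows from (\ref{expfam}) and $z\le1$. By
Stirling's formula,
\begin{equation}\label{stir}
p_{t_k}(k)\asymp\frac r{(r+k)\sqrt{k+1}} .
\end{equation}
The second now follows because $b(k)=p_{t_k}(k)\exp\{-r+k\ln(1+r/k)\}$ and
$k\ln(1+r/k)$ increases in $k$. \eop

Let $L\ge2$ be as in (\ref{main}), and set
\[
\eps=e^{-2L},\qquad D_k=\frac{\sqrt{L(k+L)}}{r+k+L},\qquad
I_k=\{\theta\in[0,1]:\Delta_k(\theta)\le4L\}.
\]
The set $I_k$ is a closed interval containing $t_k$. By Lemma 1(b) and the
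inequality $\min(1,u/v)\le2u/(u+v)$,
\begin{equation}\label{width}
\sup_{\theta\in I_k}|\theta-t_k|\le
\min\left\{1,\frac{4\sqrt{kL}+4L}{r+k}\right\}\le16D_k,
\qquad D_k^2\le\frac L{4r}.
\end{equation}

To each $k$ we attach a bandwidth $h_k$, a window $W_k$ of integers, and two
numbers $\zeta_k$, $\xi_k$. If $k<64L$, take
\[
h_k=1,\qquad W_k=\{k,k+1\},\qquad \zeta_k=0,\qquad \xi_k=D_k .
\]
If $k\ge64L$, let $\bar k$ be the number of the form $2^i\cdot64L$ with
$\bar k\le k<2\bar k$, and take
\begin{gather*}
h_k=\left\lfloor\min\left\{\frac{\bar k}{64L},
\frac{\sigma(\bar k)}{\sqrt L}\right\}\right\rfloor\ge1,\qquad
W_k=\{y:|y-k|\le Lh_k\},\\
\zeta_k=z(t_k)e^{-1/h_k},\qquad \xi_k=\zeta_k/h_k .
\end{gather*}
Since $\sigma(k)=\sqrt k/(1-t_k)$,
\begin{equation}\label{hk}
1/h_k\le C\max\{L/k,\ (1-t_k)\sqrt{L/k}\},\qquad k\ge64L .
\end{equation}
Define $\bar\theta_k\in[0,1)$ by $z(\bar\theta_k)=\zeta_k$.

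Lagrange's expansion (see Corless et al.\ \cite{cor}) gives, for
$0\le\theta\le1$,
\[
\varphi(\theta)=\sum_{l\ge1}\varphi_lz^l,\qquad
\varphi_l=\frac{(l-\gamma)^{l-1}e^{-l}}{l!},\qquad |\varphi_l|\le Cl^{-3/2}.
\]
Its case $\gamma=0$ underlies the estimator in \cite{liang}. Put
$d_i=\sum_{l>i}\varphi_l\zeta_k^{\,l-1-i}$ and $d(z)=\sum_{i\ge0}d_iz^i$, so
that
\begin{equation}\label{factor}
\varphi(\theta)-\varphi(\bar\theta_k)=(z-\zeta_k)\,d(z).
\end{equation}
For a function $f$ supported on $W_k$ define
\[
(T_kf)(y')=\sum_{y\le y'}f(y)\,d_{y'-y}\,\frac{b(y)}{b(y')} .
\]
By (\ref{expfam}),
\begin{equation}\label{Tid}
\sum_{y}(T_kf)(y)p_\theta(y)=d(z)\sum_yf(y)p_\theta(y).
\end{equation}

\stat{Lemma 2}{\it For all $k$ and $G$ we have
$\xi_k\sum_i|d_i|\le CD_k$, $|\varphi(t_k)-\varphi(\bar\theta_k)|\le CD_k$, and
\[
\xi_k^2\sum_y(T_kf)(y)^2m(y)\le CD_k^2\sum_yf(y)^2m(y).
\]}

\pf Drop the subscript of $\zeta,\xi,h,t$. The bound on $\varphi_l$ gives
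\[
\sum_i|d_i|\le C\sum_ll^{-3/2}\min\Big\{l,\frac1{1-\zeta}\Big\}
\le\frac C{\sqrt{1-\zeta}},\qquad
|d_i|\le\frac{C(i+1)^{-3/2}}{1-\zeta}.
\]
We claim that
\begin{equation}\label{xi}
\xi(1-\zeta)^{-1/2}\le CD_k,\qquad 1-\zeta\ge c/(k+1).
\end{equation}
This is clear for $k<64L$. For $k\ge64L$, the inequality
$\eta(t)\le-(1-t)^2/2$ gives $1-\zeta\ge c\max\{(1-t)^2,1/h\}$. By (\ref{hk}),
$h^{-1}(1-\zeta)^{-1/2}\le C\sqrt{L/k}$. As $\zeta\le et$,
$t\sqrt{L/k}\le2D_k$ and $h\le k$, the claim follows, and with it the first
assertion. The second follows from $t\le CD_k$ when $k<64L$, and from
(\ref{factor}) and $z(t)-\zeta\le2\xi$ otherwise.

Let $a(y)=|f(y)|\sqrt{m(y)}$. Since $y+1\asymp k+1$ on $W_k$, Lemma 1(d) shows
that $|T_kf|\sqrt m$ is at most $C$ times the convolution of $a$ with the
sequence $|d_i|\{1+i/(k+1)\}^{3/4}$, $i\ge0$. The part $i\le k$ of this
sequence has $\ell^1$ norm at most $C(1-\zeta)^{-1/2}$. The part $i>k$ has
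$\ell^2$ norm at most $C(1-\zeta)^{-1}(k+1)^{-1}$, while
$\|a\|_1\le C\sqrt{k+1}\,\|a\|_2$. By Young's inequality and (\ref{xi}), the
convolution has $\ell^2$ norm at most $C(1-\zeta)^{-1/2}\|a\|_2$. Another use
of (\ref{xi}) finishes the proof. \eop

We now define the estimator. Let $g_0=1$ and
$g_1(\theta)=(z(\theta)-\zeta_k)/\xi_k$. For $s=0,1$, let ${\cal F}_{k,s}$ be
the set of functions $f$ supported on $W_k$ such that
\begin{equation}\label{feas}
\Big|\sum_yf(y)p_\theta(y)-g_s(\theta)p_\theta(k)\Big|\le\eps\,q_\theta(k)
\qquad\mbox{for all }\theta\in[0,1].
\end{equation}
These sets are closed and convex. They are not empty, because the left side
vanishes for
\begin{equation}\label{exact}
f=\ind_{\{k\}}\quad(s=0),\qquad
f=\xi_k^{-1}\Big\{\frac{b(k)}{b(k+1)}\ind_{\{k+1\}}-\zeta_k\ind_{\{k\}}\Big\}
\quad(s=1).
\end{equation}
Cut $W_k$ into consecutive cells $B$ of $h_k$ integers, the last one possibly
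shorter. Let $n_1=\lfloor n/2\rfloor$, and let $N_B$ be the number of
$i\le n_1$ with $K_i\in B$. Choose $\hat f_s$ to minimize
\begin{equation}\label{prog}
\sum_B(N_B+1)\max_{y\in B}f(y)^2\qquad\mbox{over }f\in{\cal F}_{k,s},
\end{equation}
taking the minimizer of least Euclidean norm. From the remaining data form
\[
\hat m(k)=\frac1{n-n_1}\sum_{i=n_1+1}^n\hat f_0(K_i),\qquad
\hat v(k)=\frac{\xi_k}{n-n_1}\sum_{i=n_1+1}^n(T_k\hat f_1)(K_i).
\]
They estimate $m(k)$ and
$v(k)=\int\{\varphi(\theta)-\varphi(\bar\theta_k)\}p_\theta(k)\,dG(\theta)$.
Note that $\Phi(k)=\varphi(\bar\theta_k)+v(k)/m(k)$. Let $\hat\Phi(k)$ be the
point of $\varphi(I_k)$ nearest to $\varphi(\bar\theta_k)+\hat v(k)/\hat m(k)$
if $\hat m(k)>0$, and let $\hat\Phi(k)=\varphi(t_k)$ otherwise. Our NPEB
estimator is
\begin{equation}\label{est}
\hat\theta_n(k)=\varphi^{-1}(\hat\Phi(k)).
\end{equation}

Choosing a linear estimator by convex optimization, with a pilot estimate of
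the marginal and control of the worst-case bias, is an idea used for empirical
Bayes confidence intervals by Ignatiadis and Wager \cite{iw}, following Donoho
\cite{don}. The next theorem shows that the pilot counts in (\ref{prog}) cost
only a constant factor, however sparse they are. Put
\begin{gather*}
\bar m(k)=\int q_\theta(k)\,dG(\theta),\qquad m(B)=\sum_{y\in B}m(y),\\
\|f\|_k^2=\sum_B\Big(m(B)+\frac1n\Big)\max_Bf^2,\qquad
{\cal V}_k=\max_{s=0,1}\ \min_{f\in{\cal F}_{k,s}}\|f\|_k^2 .
\end{gather*}

\stat{Theorem 1}{\it For every prior $G$ and every $k$,
\[
E\{\hat m(k)-m(k)\}^2+D_k^{-2}E\{\hat v(k)-v(k)\}^2
\le C\{\eps^2\bar m(k)^2+{\cal V}_k/n\}.
\]}

\pf Condition on $K_1,\ldots,K_{n_1}$. By (\ref{factor}), (\ref{Tid}),
(\ref{feas}) and Lemma 2, the two biases are at most $\eps\bar m(k)$ and
$CD_k\eps\bar m(k)$. The two variances are at most $Cn^{-1}\sum\hat f_0^2m$ and
$CD_k^2n^{-1}\sum\hat f_1^2m$. So it suffices to prove that
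\begin{equation}\label{oracle}
E\sum_y\hat f_s(y)^2m(y)\le8\|f\|_k^2\qquad\mbox{for every }f\in{\cal F}_{k,s}.
\end{equation}

Let $u_B(N)=\max_B|\hat f_s|$, regarded as a function of the counts $N$. The
vector $u=u(N)$ minimizes $\sum_B(N_B+1)u_B^2$ over the convex set of vectors
that dominate $(\max_B|f|)_B$ for some $f\in{\cal F}_{k,s}$. Let $N'$ be $N$
with one count added to a cell $B$, and let $u'=u(N')$. Adding the first-order
optimality conditions for $u$ and $u'$ gives
\[
\{(N_B+1)u_B-(N_B+2)u'_B\}(u'_B-u_B)\ge
\sum_{B'\ne B}(N_{B'}+1)(u_{B'}-u'_{B'})^2\ge0 .
\]
Thus either $u_B\le u'_B$ or $(N_B+1)u_B\le(N_B+2)u'_B$. In both cases
$u_B\le2u'_B$.

Now let $K'$ be an independent draw from $m$, and let $N'$ be the counts of
$K_1,\ldots,K_{n_1},K'$. By exchangeability and the minimality of $u(N')$,
\begin{align*}
E\sum_Bm(B)u_B(N)^2&\le4E\sum_B\ind_{\{K'\in B\}}u_B(N')^2
=\frac4{n_1+1}E\sum_BN'_Bu_B(N')^2\\
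&\le4\sum_B\Big(m(B)+\frac1{n_1+1}\Big)\max_Bf^2 .
\end{align*}
Since $n_1+1\ge n/2$, this proves (\ref{oracle}). \eop

\sect{3. RATE OF CONVERGENCE}

As in \cite{y06}, the relation $e^{\gamma\theta_G(k)}E[e^{-\gamma\theta}\mid
K=k]=1$ (or the usual orthogonality, if $\gamma=0$) gives
$S(G,\hat\theta)=\sum_km(k)E\,\ell_\gamma(\hat\theta(k)-\theta_G(k))$. Since
$\ell_\gamma(u)\asymp u^2$ for $|u|\le1$, every estimator with values in
$[0,1]$ satisfies
\begin{equation}\label{regret}
S(G,\hat\theta)\asymp\sum_km(k)\,E\{\varphi(\hat\theta(k))-\Phi(k)\}^2 .
\end{equation}

In view of Theorem 1, we need functions in ${\cal F}_{k,s}$ of small norm. We
shall use kernels whose bandwidth adapts to the curvature of $\ln m$ near $k$.
The bandwidth has to shrink where this curvature is large, but such points are
few, and the next lemma controls the loss on average. Its proof uses products
of the functions $(\sin t)/t$ to combine a bounded spectrum with a prescribed
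decay, a classical device (see Ingham \cite{ing}).

\stat{Lemma 3}{\it Let $A\ge1$, let $h\ge1$ and $L\ge2$ be integers, and put
$J=Lh$. Suppose $\psi\in C^2[-4J,4J]$ satisfies $|\psi'|\le A/h$ and
$\int|\psi''|\le A/h$. For each integer $a$ with $|a|\le J$ there are a number
$Q_a\ge1$ and real sequences $w_0,w_1$ supported on $|j|\le J$ such that, for
$s=0,1$,

(i) $\sum_aQ_a^4\le CJ$;

(ii) $|w_s(j)|\le CQ_a^2h^{-1}(1+|j|/h)^{-2}e^{\psi(a)-\psi(a+j)}$;

(iii) $|\sum_jw_s(j)e^{\mu j}-\{h(e^\mu-1)\}^s|\le e^{2J|\mu|-AL}$ for all real
$\mu$.

\noindent Here $C$ depends on $A$ only.}

\pf Let $l$ run over the integers $l\ge0$ with $\tau_l:=2^lh<J$, and put
\[
v_l(a)=\int_{a-2\tau_l}^{a+2\tau_l}|\psi''|,\qquad Q_a=1+h\sum_lv_l(a).
\]
Then $hv_l(a)\le A$ and $Q_a\le CL$. Each point lies in at most $5\tau_l$ of
the intervals of integration, so $\sum_a\{hv_l(a)\}^4\le5A^4\tau_l$.
Minkowski's inequality and $\sum_l\tau_l^{1/4}\le CJ^{1/4}$ give (i).

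Fix $a$, and write $Q=Q_a$, $\lambda=\psi'(a)$ and
$R(t)=\psi(a+t)-\psi(a)-\lambda t$. Define
\[
W(t)=\prod_l\left(\frac{\sin(3t/\tau_l)}{3t/\tau_l}\right)^{\lceil2\tau_lv_l(a)\rceil}.
\]
If $|t|\le h$, then $|R(t)|\le A$. If $\tau_l\le|t|\le2\tau_l$, then
$|R(t)|\le2\tau_lv_l(a)$, and the base of the $l$-th factor has modulus at most
$1/3$. Hence
\begin{equation}\label{Wdecay}
|W(t)|e^{-\lambda t}\le e^Ae^{\psi(a)-\psi(a+t)},\qquad |t|\le J .
\end{equation}
Moreover, $W$ is the characteristic function of a random variable $Z_0$ with
$|Z_0|\le\sum_l\{6v_l(a)+3/\tau_l\}\le6Q/h$.

Let $H\ge\max(4,A)$ be a constant, to be chosen in terms of $A$. Until it is
chosen, $C$ does not depend on $H$. Put
\[
\Omega=H^2Q/h,\qquad \alpha=H^2/(hJ),\qquad F(t)=W(t)e^{-\lambda t-\alpha t^2}.
\]
If $\Omega>1/8$, take $w_0=\ind_{\{0\}}$ and
$w_1=h(\ind_{\{1\}}-\ind_{\{0\}})$. The left side of (iii) is then zero, and
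(ii) holds, with a constant depending on $A$ and $H$, because $h<8H^2Q$.

Suppose $\Omega\le1/8$. We have $|Z_0|\le\Omega/2$ and
$|\lambda|+\alpha\le\Omega$. So $|F(1)-1|\le3\Omega$ and
$|1/F(1)-1|\le5\Omega$. Fix a smooth even function $\chi$ with $0\le\chi\le1$,
equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define
\begin{gather*}
\kappa_0(j)=\frac1{2\pi}\int\chi(\omega/\Omega)e^{-i\omega j}d\omega,\qquad
\kappa_1(j)=h\Big\{\frac{\kappa_0(j-1)}{F(1)}-\kappa_0(j)\Big\},\\
w_s(j)=\kappa_s(j)F(j)\ind_{\{|j|\le J\}} .
\end{gather*}
The Fourier transform of $\chi$ and its derivative decay rapidly, so
\[
|\kappa_s(j)|\le C(h\Omega)^s\,\Omega(1+\Omega|j|)^{-2},\qquad
\sum_j|\kappa_s(j)|\le CH^2L .
\]
Together with (\ref{Wdecay}), this gives (ii) once $H$ is fixed.

To prove (iii), first let $|\mu|>H/h$. The left side of (iii) is at most
\[
CH^2Le^{AL+J|\mu|}\le CH^2Le^{(A-H)L}e^{2J|\mu|},
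\]
which suffices for large $H$.

Now let $|\mu|\le H/h$. The Fourier transform of a Gaussian gives
$F(t)e^{\mu t}=\int e^{i\omega t}d\nu(\omega)$ for a complex measure $\nu$. Its
variation $|\nu|$ is at most $e^{(\mu-\lambda)^2/(4\alpha)}\le e^L$ times the
law of $Z_0+Z$, where $Z$ is $N(0,2\alpha)$ and independent of $Z_0$. Let
$P_0=1$ and $P_1(\omega)=h\{e^{i\omega}/F(1)-1\}$, and let $\chi_\Omega$ be the
$2\pi$-periodic extension of $\chi(\cdot/\Omega)$. Then
\[
\sum_{j\in\mathbb Z}\kappa_s(j)F(j)e^{\mu j}=\int\chi_\Omega P_s\,d\nu,\qquad
\{h(e^\mu-1)\}^s=\int P_s\,d\nu .
\]
The integrands differ only where $|\omega|>\Omega$. If $\omega=Z_0+Z$ lies
there, then $|Z|>\Omega/2$ and $|P_s(\omega)|\le1+Ch|Z|$. As
$h^2\alpha\le H^2$ and $\Omega^2/\alpha\ge H^2L$, the Cauchy--Schwarz
inequality bounds the difference of the integrals by
\[
CHe^L\,P(|Z|>\Omega/2)^{1/2}\le CHe^{L-H^2L/32}.
\]
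Finally, for $|j|>J$ we have
$|F(j)|e^{\mu j}\le e^{(2H-H^2)|j|/h}\le e^{-H^2L/2}$. So these $j$ contribute
at most $CH^2Le^{-H^2L/2}$ to the sum. For large $H$ the two errors add up to
at most $e^{-AL}$, for every $L\ge2$. \eop

Call $k$ {\it regular} for $G$ if $m(k)\ge1/(nh_k)$ and
$m(k)\ge\eps\bar m(k)$. For such $k$,
\begin{equation}\label{post}
E[e^{\Delta_k(\theta)/2}\mid K=k]\le e^{2L},\qquad
E[\,|\theta-t_k|\mid K=k]\le16D_k .
\end{equation}
The first bound holds because $p_\theta(k)e^{\Delta_k(\theta)/2}=q_\theta(k)$.
It implies $E[\Delta_k(\theta)\mid K=k]\le4L$, and the second bound follows
from Lemma 1(b), Jensen's inequality and (\ref{width}).

\stat{Lemma 4}{\it If $k<64L$ is regular, then ${\cal V}_k\le Cm(k)$. For each
$\bar k=2^i\cdot64L$, $i\ge0$,
\[
\sum_{\bar k\le k<2\bar k,\ k\ {\rm regular}}\frac{h_k{\cal V}_k}{m(k)}\le C\bar k .
\]}

\pf For $k<64L$ use the functions (\ref{exact}). The first has squared norm at
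most $2m(k)$. Put $\beta=b(k)/b(k+1)$. Then $\beta\le e(k+1)/(r+k)\le CD_k$,
and (\ref{post}) gives $E[z\mid K=k]\le CD_k$. So the second has squared norm
\[
D_k^{-2}\{\beta\,m(k)E[z\mid K=k]+\beta^2/n\}\le Cm(k).
\]

On $[\bar k,2\bar k)$ the numbers $h=h_k$ and $J=Lh$ are constant, with
$J\le k/64$ and $J\le\sqrt L\,\sigma(k)$. By Lemma 1(c),
\begin{equation}\label{tilt}
J|\eta(\theta)-\eta(t_k)|\le\Delta_k(\theta)/32+2\sqrt{L\Delta_k(\theta)}
\le\Delta_k(\theta)/16+32L .
\end{equation}
Divide the range into at most $2\bar k/J$ blocks of at most $J$ consecutive
integers. It is enough to bound the sum over one block by $CJ$, and we may
assume that the block contains a regular point $k_0$. Put $t=t_{k_0}$ and
$\mu=\eta(\theta)-\eta(t)$. Extend $p_t$ to real arguments by the gamma
function, and define
\[
U(u)=\ln E[e^{u\mu}\mid K=k_0],\qquad V(u)=\ln\{p_t(k_0)/p_t(k_0+u)\}.
\]
By (\ref{expfam}), $m(k_0+u)=m(k_0)e^{U(u)-V(u)}$ for integer $u$.

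The function $U$ is convex and $U(0)=0$. By (\ref{post}) and (\ref{tilt}),
$U\le258L$ on $[-8J,8J]$. Convexity gives $U\ge-258L$ there, and hence
$|U'|\le C/h$ on $[-4J,4J]$.

For $V$, use the estimates $\ln y+O(1/y)$ and $1/y+O(y^{-2})$ for the first two
derivatives of $\ln y!$. They give, with $y=k_0+u$ and uniformly in $r$,
\[
V'(0)=O(1/k_0),\qquad
V''(u)=\frac1y-\frac1{r+y}-\frac r{(r+y)^2}+O(y^{-2})
=\sigma(y)^{-2}+O(y^{-2}).
\]
For $|u|\le4J$ we have $y\asymp\bar k$ and $\sigma(y)\asymp\sigma(\bar k)$.
Therefore $|V''|\le CL/J^2=C/(hJ)$ and $|V'|\le C/h$ on $[-4J,4J]$.

Now put
\[
M(u)=m(k_0)e^{U(u)-V(u)}+\frac1{nh},\qquad
\psi=V+\tfrac12\ln M=\tfrac12\ln\Big\{m(k_0)e^{U+V}+\frac{e^{2V}}{nh}\Big\}.
\]
Then $|(\ln M)'|\le C/h$, $|\psi'|\le C/h$, and
$\psi''\ge\frac12\min(U''+V'',2V'')\ge-C/(hJ)$. The last two bounds imply
$\int_{-4J}^{4J}|\psi''|\le C/h$. So Lemma 3 applies with an absolute constant
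$A$, which we take to be at least $70$.

Let $k=k_0+a$ be a regular point of the block. Since
$d\eta(t_y)/dy=\sigma(y)^{-2}$, we have
$|\eta(t_k)-\eta(t)|\le J/\sigma(\bar k)^2\le1/h$. Hence
$\varrho=z(t)/\zeta_k$ lies in $[1,e^{2/h}]$, and
\[
g_1(\theta)=\varrho\,h(e^\mu-1)+h(\varrho-1),\qquad
\varrho\le8,\quad 0\le h(\varrho-1)\le7 .
\]
Take $w=w_0$ if $s=0$ and $w=\varrho w_1+h(\varrho-1)w_0$ if $s=1$, and set
\[
f(k+j)=w(j)\,p_t(k)/p_t(k+j)=w(j)e^{V(a+j)-V(a)} .
\]
For $\theta>0$, (\ref{expfam}) gives
$\sum_yf(y)p_\theta(y)=p_\theta(k)\sum_jw(j)e^{\mu j}$. By (\ref{tilt}),
$2J|\mu|\le\Delta_k(\theta)/8+66L$. Thus (iii) bounds the left side of
(\ref{feas}) by
\[
15\,p_\theta(k)e^{\Delta_k(\theta)/8-4L}\le\eps\,q_\theta(k).
\]
For $\theta=0$ both sides of (\ref{feas}) vanish. So $f\in{\cal F}_{k,s}$.
By (ii),
\[
f(k+j)^2M(a+j)\le CQ_a^4h^{-2}(1+|j|/h)^{-4}M(a).
\]
The bound on $(\ln M)'$ shows that $m(B)+1/n\le ChM(a+j)$ whenever $k+j\in B$.
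Summing over the cells, and using $M(a)\le2m(k)$, we obtain
$\|f\|_k^2\le CQ_a^4m(k)/h$. Now (i) bounds the sum over the block by $CJ$.
\eop

\stat{Theorem 2}{\it Let $|\gamma|\le\Gamma$. For all $n\ge1$, $r\ge1$ and all
priors $G$ on $[0,1]$, the estimator (\ref{est}) satisfies
\[
S(G,\hat\theta_n)\le C\rho_{n,r},
\]
where $C$ depends on $\Gamma$ only.}

\pf Let $\Phi^*(k)$ be the point of $\varphi(I_k)$ nearest to $\Phi(k)$. The
squared distance to an interval is convex. So Jensen's inequality and
Lemma 1(a),(b) give
\begin{equation}\label{clip}
\sum_km(k)\{\Phi^*(k)-\Phi(k)\}^2\le
CE\big[(\theta-t_K)^2\ind_{\{\Delta_K(\theta)>4L\}}\big]\le C\eps/r .
\end{equation}
By (\ref{regret}) it remains to bound the sum of the terms
$e_k=m(k)E\{\hat\Phi(k)-\Phi^*(k)\}^2$. By (\ref{width}) we always have
\begin{equation}\label{crude}
|\hat\Phi(k)-\Phi^*(k)|\le CD_k\le C\sqrt{L/r}.
\end{equation}
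If $n\le\sqrt r$, then $L=2$ and $\rho_{n,r}\asymp1/r$, so (\ref{clip}) and
(\ref{crude}) prove the theorem. Assume $n>\sqrt r$.

If $k$ is not regular, (\ref{crude}) gives
$e_k\le CD_k^2\{1/(nh_k)+\eps\bar m(k)\}$.

If $k$ is regular, then $|v(k)|\le CD_km(k)$ by (\ref{post}) and Lemma 2. We
claim that, omitting the argument $k$,
\[
|\hat\Phi-\Phi^*|\le C\,\frac{|\hat v-v|+D_k|\hat m-m|}m .
\]
When $|\hat m-m|>m/2$ this follows from (\ref{crude}). Otherwise it follows
from $|\hat\Phi-\Phi^*|\le|\hat v/\hat m-v/m|$. Theorem 1 and
$\eps\bar m\le m$ now give
\[
e_k\le CD_k^2\Big\{\frac{{\cal V}_k}{n\,m(k)}+\eps\bar m(k)\Big\}.
\]

On each range $[\bar k,2\bar k)$, $h_k$ is constant and $D_k$ varies by a
bounded factor. Also $\sum_k\bar m(k)\le3$ by Lemma 1(a). Hence Lemma 4 yields
\[
\sum_ke_k\le\frac Cn\sum_k\frac{D_k^2}{h_k}+\frac{C\eps L}r .
\]
By (\ref{hk}),
\[
\sum_k\frac{D_k^2}{h_k}\le\frac{CL^3}{(r+L)^2}
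+C\sum_{k\ge64L}\left\{\frac{L^2}{(r+k)^2}+\frac{L^{3/2}r\sqrt k}{(r+k)^3}\right\}
\le\frac{CL^{3/2}}{\sqrt{r+L}} .
\]
Finally, $\eps L/r\le e^{-L}/r\le1/(n\sqrt r)\le C\rho_{n,r}$. \eop

\sect{4. MINIMAX OPTIMALITY}

We prove the lower bound in a setting that includes the paired scheme of
\cite{y06}. Let $s$ be an integer with $0\le s\le\Gamma$. Suppose each past
observation comes with a second Borel--Tanner variable, conditionally
independent of it, with the same $\theta_i$ and $s$ ancestors. The case $s=0$
is the setting of Section 1. By (\ref{bt}), the sum of the two variables is
sufficient for $\theta_i$, and hence for $G$. The sum is Borel--Tanner with
$r+s$ ancestors, so its excess over $r+s$ has mass function
\begin{equation}\label{ptilde}
\tilde p_\theta(k)=R(k)e^{-s\theta}p_\theta(k),\qquad
R(k)=\Big(1+\frac sr\Big)\Big(1+\frac s{r+k}\Big)^{k-1}\in[1,(1+s)e^s].
\end{equation}

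We follow the plan of Polyanskiy and Wu \cite{pw}, which is to perturb a prior
in many nearly orthogonal directions. Our directions come from orthogonal
polynomials, and only their leading coefficients are needed. Chen and Wu
\cite{cw} use such coefficients in a related way to prove upper bounds.

Fix an integer $d\ge1$. In this section put
\[
\beta=\frac1{100}\sqrt{\frac d{r+d}},\qquad J=d/\beta .
\]
For a centre $\vt\in[1/4,1/2]$ let $k_0=r\vt/(1-\vt)$ and $Y=Y(k)=(k-k_0)/J$,
and define $\theta_x$ by $\eta(\theta_x)=\eta(\vt)+\beta x$. Then
$\theta_x\in[1/8,3/4]$ for $|x|\le4$. The first two derivatives of $\theta$
with respect to $\eta$ are $\theta/(1-\theta)$ and $\theta/(1-\theta)^3$. So
(\ref{expfam}) gives, whenever $\theta_x\in[1/8,3/4]$,
\begin{equation}\label{lr}
\frac{p_{\theta_x}(k)}{p_\vt(k)}=e^{dxY-\Lambda(x)},\qquad
cr\beta^2x^2\le\Lambda(x)\le Cdx^2 ,
\end{equation}
where $\Lambda(x)=r(\theta_x-\vt)-k_0\beta x$. Taking $x=\pm4$ we get
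\begin{equation}\label{mgf}
\sum_ke^{4d|Y|}p_\vt(k)\le e^{Cd}.
\end{equation}

\stat{Lemma 5}{\it There are constants $C_1,T,c_1>0$, depending on $\Gamma$
only, with the following property. For all $r,d,\vt$ there are finitely
supported signed measures $\nu_1,\ldots,\nu_d$ on
$\{\theta_x:0\le x\le1/10\}$, each of total mass zero, such that

(i) the total variation of each $\nu_i$ is at most $e^{C_1d}$;

(ii) $\sum_k\{\sum_iu_i\int\tilde p_\theta(k)\,d\nu_i\}^2/\tilde p_\vt(k)
\le4|u|^2$ for all $u\in\mathbb R^d$;

(iii) $\sum_i\sum_{k:|Y|\le T}e_i(k)^2p_\vt(k)\ge c_1d$, where
\[
e_i(k)=\frac1{\beta p_\vt(k)}\int\{\varphi(\theta)-\varphi(\vt)\}p_\theta(k)\,d\nu_i(\theta).
\]}

\pf Let $\|\cdot\|$ and $\|\cdot\|_\sim$ be the norms of $L^2(p_\vt)$ and
$L^2(\tilde p_\vt)$. By (\ref{ptilde}) they are equivalent, with constants
depending on $\Gamma$ only.

First we show that every polynomial $P(Y)=\sum_{l\le d}a_lY^l$ satisfies
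\begin{equation}\label{coef}
\sum_l|a_l|\le e^{Cd}\|P\| .
\end{equation}
Let $1\le Y(k)\le3$ and $y=\vt(r+k)$. Then $|k-y|\le3J$ and $y\ge(r+d)/4$, so
(\ref{dev}) gives $\Delta_k(\vt)\le(k-y)^2/y\le Cd$. Since $k\le C(r+d)$,
(\ref{stir}) yields $p_\vt(k)\ge e^{-Cd}/J$. In $[k_0+J,k_0+3J]$ choose $d+1$
intervals of length $J/(d+1)\ge50$, separated by gaps of the same length. Each
has probability at least $e^{-Cd}$, so each contains an integer at which
$|P|\le e^{Cd}\|P\|$. The corresponding values $Y_0,\ldots,Y_d\in[1,3]$ satisfy
$|Y_i-Y_j|\ge|i-j|/(d+1)$. In Lagrange's interpolation formula at these nodes,
the absolute coefficients of the basis polynomials add up to at most
$\sum_i4^d(d+1)^d/\{i!(d-i)!\}\le e^{Cd}$. This proves (\ref{coef}).

For $|Y|>T\ge1$, (\ref{coef}) gives $P(Y)^2\le e^{Cd-2Td}e^{4d|Y|}\|P\|^2$. By
(\ref{mgf}) we can therefore fix $T$ so that
\begin{equation}\label{range}
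\|P\ind_{\{|Y|\le T\}}\|^2\ge\|P\|^2/2\qquad\mbox{whenever }\deg P\le d .
\end{equation}

Let $P_0=1,P_1,\ldots,P_d$ be the orthonormal polynomials in $Y$ for
$\tilde p_\vt$, with leading coefficients $\lambda_i>0$. The least norm
$\|\cdot\|_\sim$ of a monic polynomial of degree $i$ is $1/\lambda_i$. Hence
$1/\lambda_d\le\|Y^d\|_\sim\le e^{Cd}$, by (\ref{mgf}). For $F$ analytic on the
closed unit disc put
\[
{\cal D}_iF=P_i\big(d^{-1}\partial_x\big)F(x)\big|_{x=0},
\qquad\mbox{so that}\qquad {\cal D}_i\,e^{dxY}=P_i(Y).
\]
Define
\[
g(x)=\beta^{-1}\{\varphi(\theta_x)-\varphi(\vt)\}e^{s(\theta_x-\vt)} .
\]
The power series in $z$ of Section 2 show that $g$ is analytic and bounded by
$C$ on the closed unit disc. Also $g(0)=0$ and $g'(0)\ge c$. Therefore
$R_i(Y)={\cal D}_i(g(x)e^{dxY})$ is a polynomial of degree $i-1$ with leading
coefficient $g'(0)\,i\lambda_i/d$. By the inequality of arithmetic and
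geometric means,
\begin{equation}\label{amgm}
\sum_{i=1}^d\|R_i\|^2\ge c\sum_{i=1}^d\Big(\frac{i\lambda_i}{d\lambda_{i-1}}\Big)^2
\ge cd\Big(\frac{d!\,\lambda_d}{d^d}\Big)^{2/d}\ge cd .
\end{equation}

It remains to replace ${\cal D}_i$ by a measure. Let $N=Md$, where $M$ is a
large integer, and let $\Pi F$ be the polynomial of degree less than $N$ that
interpolates $F$ at the points $j/(10N)$, $1\le j\le N$. Define a signed
measure $\mu_i$ on these points by $\int F\,d\mu_i={\cal D}_i\Pi F$. By
(\ref{coef}) and Cauchy's estimates,
$|{\cal D}_iF|\le e^{Cd}\max_{|x|=1/10}|F|$. On the circle $|x|=1/10$,
Hermite's remainder formula gives
$|F-\Pi F|\le\frac{10}9(\frac29)^N\max_{|x|=1}|F|$. On the same circle the
moduli of the Lagrange basis polynomials add up to at most
$(4N)^{N-1}/(N-1)!\le(4e)^N$. So $\mu_i$ has total variation at most
$e^{Cd}(4e)^N$, and
\begin{equation}\label{quad}
\Big|\int F\,d\mu_i-{\cal D}_iF\Big|\le e^{Cd-N}\max_{|x|=1}|F|,
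\end{equation}
with $C$ independent of $M$.

Let $\nu_i^0$ be the image of $e^{\Lambda(x)+s(\theta_x-\vt)}d\mu_i(x)$ under
$x\mapsto\theta_x$. Let $\nu_i=\nu_i^0-\nu_i^0([0,1])\delta_\vt$, where
$\delta_\vt$ is the unit mass at $\vt$. By (\ref{ptilde}) and (\ref{lr}),
\[
\frac{\int\tilde p_\theta\,d\nu_i^0}{\tilde p_\vt}=\int e^{dxY}d\mu_i(x),\qquad
e_i=\int g(x)e^{dxY}d\mu_i(x).
\]
For large $M$, (\ref{quad}) and (\ref{mgf}) show that these two functions
differ from $P_i$ and $R_i$, respectively, by at most $e^{-Md/2}$ in either
norm. Passing from $\nu_i^0$ to $\nu_i$ subtracts from the first function its
mean under $\tilde p_\vt$. As $P_i$ has mean zero, this does not increase the
error. Fix $M$ large enough. Then (ii) follows from orthonormality, (iii) from
(\ref{range}) and (\ref{amgm}), and (i) from the bound on $\mu_i$. \eop

We shall use the following form of the van Trees inequality, see Gill and Levit
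\cite{gl}. Let the vector $\alpha$ have independent coordinates with density
$\tau^{-1}\cos^2(\pi u/(2\tau))$ on $[-\tau,\tau]$. Suppose the data have a
mass function that is smooth in $\alpha$, with bounded scores, and that all
eigenvalues of the Fisher information matrix are at most $I$. Then, for smooth
$\Psi$ and every bounded estimator $\hat\Psi$,
\begin{equation}\label{vt}
E\{\hat\Psi-\Psi(\alpha)\}^2\ge\frac{|E\,\nabla\Psi(\alpha)|^2}{I+\pi^2/\tau^2}.
\end{equation}
(Integrate by parts along the direction of $E\,\nabla\Psi$ and apply the
Cauchy--Schwarz inequality.)

\stat{Theorem 3}{\it Let $|\gamma|\le\Gamma$ and $0\le s\le\Gamma$. For all
$n\ge1$, $r\ge1$ and every estimator $\hat\theta$ based on the $n$ past pairs
and the present observation,
\[
\sup_GS(G,\hat\theta)\ge c\rho_{n,r},
\]
where $G$ ranges over the priors on $[1/4,3/4]$ and $c>0$ depends on $\Gamma$
only. Together with Theorem 2, this proves (\ref{main}).}

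\pf Projection onto $[0,1]$ does not increase the regret, so we may use
(\ref{regret}). Let $H\ge100$ be a large constant, depending on $\Gamma$ only.
Assume first that $n/\sqrt r\ge N_0:=e^{4H}$, and take
\[
d=\big\lfloor(4H)^{-1}\ln(n/\sqrt r)\big\rfloor\ge1 .
\]
Choose centres $\vt_1,\ldots,\vt_B$ by $\eta(\vt_j)=\eta(1/4)+(j-1)H\beta$,
with $B$ as large as possible subject to $\vt_B\le1/2$. Then
$c/(H\beta)\le B\le2/\beta$. Put $\tau=\sqrt{B/n}$. We have
$\tau^2\le300\sqrt r/n\le(n/\sqrt r)^{-1/2}$, so $\tau\le e^{-Hd}$.

Let $\nu_{ji}$ and $e_{ji}$ be given by Lemma 5 at the centre $\vt_j$. Let
${\cal W}_j$ be the set of $k$ with $|Y|\le T$ for that centre, and let
$\bar\nu_j=\sum_i|\nu_{ji}|$. For $\alpha\in[-\tau,\tau]^{Bd}$ define
\[
G_\alpha=\frac1B\sum_{j=1}^BG_{\alpha,j},\qquad
G_{\alpha,j}=\{1-\tau\bar\nu_j([0,1])\}\delta_{\vt_j}+\tau\bar\nu_j
+\sum_{i=1}^d\alpha_{ji}\nu_{ji}.
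\]
For large $H$, each $G_{\alpha,j}$ is a probability measure on $[1/4,3/4]$ with
$G_{\alpha,j}\ge\delta_{\vt_j}/2$. The total variation of
$G_{\alpha,j}-\delta_{\vt_j}$ is at most $3de^{(C_1-H)d}$. Denote by
$m_\alpha$ and $\Phi_\alpha$ the functions $m$ and $\Phi$ for $G_\alpha$.

Revealing the component $j$ from which $\theta_i$ was drawn can only increase
the Fisher information about $\alpha$. So Lemma 5(ii) bounds the information in
the past data by $I=8n/B=8/\tau^2$. The scores are bounded, since the finitely
many support points all carry mass bounded away from zero, uniformly in
$\alpha$, once $\tau\bar\nu_j$ dominates the perturbation strictly. We
therefore let $\alpha$ range over $[-\tau/2,\tau/2]^{Bd}$ and apply (\ref{vt})
with $\tau/2$ in place of $\tau$. This gives, for each $k$,
\begin{equation}\label{vtk}
E\{\varphi(\hat\theta(k))-\Phi_\alpha(k)\}^2\ge
\frac{\tau^2}{48}\,|E\,\nabla\Phi_\alpha(k)|^2 .
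\end{equation}

Fix $j$ and $k\in{\cal W}_j$, and use (\ref{lr}) with centre $\vt_j$. On the
support of $G_{\alpha,j}$ we have $p_\theta(k)/p_{\vt_j}(k)\le e^{Td}$ and
$|\varphi(\theta)-\varphi(\vt_j)|\le C\beta$. If there are other components,
then $H\beta\le1/2$, so $r\ge d$ and $r\beta^2\ge cd$. A point in the support
of $G_{\alpha,j'}$, with $l=|j'-j|\ge1$, has the form $\theta_x$ with
$lH/2\le|x|\le2lH$. At such a point, for large $H$,
\[
\frac{p_\theta(k)}{p_{\vt_j}(k)}\le e^{2lHTd-cl^2H^2d}\le e^{-lHd},\qquad
|\varphi(\theta)-\varphi(\vt_j)|\le ClH\beta .
\]
In particular $p_{\vt_{j'}}<p_{\vt_j}$ on ${\cal W}_j$, so the sets
${\cal W}_j$ are disjoint. Summing over the components we obtain, for large $H$
and all $\alpha$,
\[
\Big|\frac{Bm_\alpha(k)}{p_{\vt_j}(k)}-1\Big|\le e^{-Hd/2},\qquad
|\Phi_\alpha(k)-\varphi(\vt_j)|\le\beta e^{-Hd/2}.
\]
Both $|e_{ji}(k)|$ and $\int p_\theta(k)\,d|\nu_{ji}|/p_{\vt_j}(k)$ are at most
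$Ce^{(C_1+T)d}$. Hence the derivative
\[
\frac{\partial\Phi_\alpha(k)}{\partial\alpha_{ji}}
=\frac1{Bm_\alpha(k)}\int\{\varphi(\theta)-\Phi_\alpha(k)\}p_\theta(k)\,d\nu_{ji}(\theta)
\]
differs from $\beta e_{ji}(k)$ by at most $\beta e^{-Hd/4}$, for large $H$. Now
fix $H$, also requiring $e^{-H/2}\le c_1/4$. By (\ref{regret}), (\ref{vtk}) and
Lemma 5(iii), the average of $S(G_\alpha,\hat\theta)$ over $\alpha$ is at least
\[
\frac{c\tau^2\beta^2}B\sum_j\sum_{k\in{\cal W}_j}p_{\vt_j}(k)
\sum_{i=1}^d\Big\{\frac{e_{ji}(k)^2}2-e^{-Hd/2}\Big\}
\ge\frac{cB\beta^2d}n\ge\frac{c\,d^{3/2}}{n\sqrt{r+d}} .
\]
Since $d\asymp L$, this is at least $c\rho_{n,r}$.

If $n<N_0\sqrt r$, then $\rho_{n,r}\le C/r$. An estimator based on $n$ past
pairs is also an estimator based on $\lceil N_0\sqrt r\rceil$ past pairs, and
for that sample size we have just proved the lower bound $c/r$. \eop

\sect{5. EXAMPLES}

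In this section $r$ and $\gamma$ are fixed, and the constants may depend on
them. By Theorem 2 the regret of (\ref{est}) is $O(n^{-1}\ln n)$ for every
prior. We show that the two earlier estimators are slower by a power of $n$.

Let $\gamma$ be a positive integer, and take $s=\gamma$ in (\ref{ptilde}). Let
$N_k$ be the number of $i\le n$ with $K_i=k$, and let $\tilde N_k$ be the
number of past pairs with sum $k+r+\gamma$. The estimator of \cite{y06} with
relative frequencies is
\[
\theta_n^Y(k)=\gamma^{-1}\ln\{R(k)(1+N_k)/\tilde N_k\}
\]
whenever this lies in $(0,1)$, and $t_k$ otherwise. For $\gamma=0$, Liang's
estimator, in the form given in \cite{yc}, is
\[
\theta_n^L(k)=\min\Big\{1,\ \frac1{N_k}\sum_{i\le n:\,K_i>k}
\varphi_{K_i-k}\frac{b(k)}{b(K_i)}\Big\}\qquad\mbox{when }N_k>0 .
\]

\stat{Proposition}{\it For large $n$, each of $\theta_n^Y$ and $\theta_n^L$ has
regret at least $cn^{-1/3}$ under $G=\delta_1$, and at least $cn^{-1/2}$ under
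the uniform prior on $(1/2,1)$, which is the prior used in the simulations of
\cite{y06}.}

\pf We have $b(k)\asymp k^{-3/2}$, and $-\eta(\theta)\asymp(1-\theta)^2$ on
$[1/2,1]$. So $m(k)\asymp k^{-a}$, with $a=3/2$ for the first prior and $a=2$
for the second. In both cases the posterior converges to $\delta_1$ and
$\theta_G(k)\to1$ as $k\to\infty$. Choose $A$ so that $c\le nm(k)\le1/10$ for
$An^{1/a}\le k\le2An^{1/a}$. These $k$ have total probability of order
$n^{1/a-1}$. It therefore suffices to show that, for each of them, the estimate
is at most $1/2$ with probability at least $c$.

Consider $\theta_n^Y$. A given pair is counted in $N_k$ but not in $\tilde N_k$
with probability asymptotic to $(1-e^{-\gamma})m(k)$. It is counted in
$\tilde N_k$ but not in $N_k$ with probability asymptotic to
$(1+\gamma/r-e^{-\gamma})m(k)$, and in both with probability at most $m(k)$.
Hence $P(N_k=i,\tilde N_k=j)\ge c$ for any fixed $i,j$. Since
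$R(k)\to R_\infty=(1+\gamma/r)e^\gamma$, it is enough to choose $i,j$ with
$1<R_\infty(1+i)/j<e^{\gamma/2}$.

For $\theta_n^L$, we have $P(N_k=1)\ge c$. Given $N_k=1$, the sum in its
definition has mean $(n-1)m(k)\theta_G(k)/\{1-m(k)\}\le1/10$. Markov's
inequality completes the proof. \eop

These comparisons concern orders of magnitude. We have not optimized the
constants in Theorem 2, and we make no claim about the numerical performance of
(\ref{est}) in small samples.

Finally, with unpaired data the parameter range $[0,1]$ cannot be enlarged. For
$\theta>1$ the value $K=\infty$ has positive probability. Let $\theta^*<1$
solve $z(\theta^*)=z(\theta)$. By (\ref{expfam}),
$p_\theta=\pi_\theta p_{\theta^*}$ on the finite values, where
$\pi_\theta=e^{-r(\theta-\theta^*)}$. For distinct $u,v>1$, consider the prior
proportional to $\delta_u/(1-\pi_u)+\pi_v\delta_{v^*}/(1-\pi_v)$, and the prior
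obtained from it by interchanging $u$ and $v$. They have the same marginal, but
their Bayes estimates at $K=\infty$ are $u$ and $v$. So no estimator is
asymptotically optimal for both.

\end{document}
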